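\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\TV}{\operatorname{TV}}

\title{Minimax Rates for Partially Supervised Group Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training for worst-group performance requires group labels, which are often available for only $m$ points alongside $n$ points without them. Sohoni et al.\ (2022) impute the missing labels and prove an excess worst-group risk of $\tilde O(r/q+1/\sqrt{qn})$, where $r$ is the error rate of the group classifier and $q$ is the proportion of the rarest group. We give an estimator that uses held-out group labels to replace $r/q$ by $\min\{r,\sqrt{rd_2/m}\}/q$, where $d_2$ is the complexity of the target model. We then determine the minimax rate of the whole problem. If the groups are realizable in a class of VC dimension $d_1$ and the labeled points are drawn from the population, the rate is
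\[
\sqrt{\frac{d_2}{qn}}+\min\left\{\frac{d_1}{qm},\ \frac{\sqrt{d_1d_2}}{qm},\ \sqrt{\frac{d_2}{qm}}\right\}.
\]
Our general theorem also covers misspecified group classifiers and labeled sets that oversample rare groups. With a balanced labeled set, the number of group labels needed is bounded independently of $q$. The upper and lower bounds agree up to universal constants when both dimensions are at least logarithmic in the number of groups. The main lower bound uses a random code to make a class of small VC dimension imitate noisy group labels.
\end{abstract}

\section{Introduction}
A model with good average accuracy can fail on a rare subpopulation. Group distributionally robust optimization (GDRO) addresses this by minimizing the largest of the per-group losses \citep{sagawa}. It needs a group label for every training point, and these labels can be much harder to collect than class labels.

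\citet{barack} study the case where only a small part of the data has group labels. Their method, \textsc{Barack}, fits a group classifier on that part and runs GDRO on its predictions. Their main theorem bounds the excess worst-group risk by $\tilde O(r/q+1/\sqrt{qn})$ when the group classifier has error at most $r$ on each group. For realizable groups they deduce a rate of $\tilde O(1/(q\sqrt m))$. Under additional semi-supervised assumptions they obtain $\tilde O(1/(q\sqrt n)+1/(qm))$.

These guarantees leave several gaps. The main bound is vacuous once $r\ge q$. For a fixed imperfect group classifier it does not tend to zero, however much data is collected. It also shows no benefit from labeling equally many points in each group, which is the protocol used in their experiments. Finally, there is no matching lower bound. We therefore ask: \textbf{what is the best worst-group guarantee that a given number of group labels allows?}

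\textbf{Contributions.}
\begin{itemize}
\item We improve the main theorem of \citet{barack}. Our estimator accepts any group classifier and needs to know neither its error rate nor the group proportions. Its bound is never worse than theirs, and it tends to zero even for a fixed imperfect classifier (Theorem~\ref{thm:upper}). We prove a matching lower bound (Theorem~\ref{thm:lower}).
\item We find the minimax rate when the group classifier must also be learned (Theorem~\ref{thm:main}). The rate is sharp jointly in the two sample sizes, the two dimensions, the rarity of the groups, the misspecification level and the labeling design.
\item For $d_2\ll d_1\ll qm$, the cost of the missing labels is $\sqrt{d_1d_2}/(qm)$. This is polynomially smaller than the guarantees for imputation and for GDRO on the labeled points (Corollary~\ref{cor:prop}).
\item With $k$ labels per group, the cost is $\tilde O(d_1/k)$ however rare the groups are (Corollary~\ref{cor:bal}).
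\end{itemize}

\section{Background}
\subsection{Problem Setup}
Write $w=(x,y)$ for a datapoint with its class label, and $z\in[K]$ for its group, where $K\ge2$. Under the population law $P$, group $g$ has proportion $q_g>0$ and conditional law $P_g$. Let $q=\min_gq_g$. We observe two independent datasets.
\begin{itemize}
\item $\D_1$ contains $m$ IID pairs $(w,z)$ with $z\sim\pi$ and $w\sim P_z$. We call the positive probability vector $\pi$ the \emph{design}.
\item $\D_2$ contains $n$ IID points $w$ from $P$, without group labels.
\end{itemize}
The design is \emph{proportional} if $\pi_g=q_g$ and \emph{balanced} if $\pi_g=1/K$. \citet{barack} analyze the first and experiment with the second.\footnote{Their $n$ counts both datasets, and they assume $|\D_2|=\Omega(n)$, so the conventions agree up to constants. Their experiments fix the count in each group. A sample with exactly $2k$ points per group can simulate our balanced design with $m=Kk$, except with probability $Ke^{-k/3}$.} The design enters our rates through two numbers:
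\[
k=m\min_g\pi_g,\qquad \kappa=qm\min_g\frac{\pi_g}{q_g}.
\]
The first is the expected number of labels in the least labeled group. The second is the expected number of labels per $q$ units of population mass, in the most thinly sampled group. Always $\kappa\le k$. The proportional design has $k=\kappa=qm$. The balanced design has $k=m/K$ and $\kappa=qk/\max_gq_g$.

The target class $\F_2$ is indexed by $\theta$, with losses $\ell_\theta(w)\in[0,1]$. Let $R_g(\theta)=\E_{P_g}\ell_\theta$. A learner outputs some $\hat\theta$ and aims for small \emph{excess worst-group risk}
\[
\Ex(\hat\theta)=\max_gR_g(\hat\theta)-\inf_\theta\max_gR_g(\theta).
\]
We say that $\F_2$ has complexity at most $d_2\ge1$ if, for independent uniform signs $\epsilon_i$,
\begin{equation}\label{eq:rad}
\E\sup_\theta\Big|\sum_{i=1}^t\epsilon_i\ell_\theta(w_i)\Big|\le\sqrt{d_2t}\qquad\text{for all $t$ and all }w_1,\dots,w_t.
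\end{equation}
By Dudley's entropy bound, this holds with $d_2=O(d)$ for loss classes of pseudo-dimension $d$. It holds with $d_2=O(d\log(2+\beta R))$ for losses that are $\beta$-Lipschitz in $\theta$ on a ball of radius $R$ in $\mathbb R^d$, which is the setting of \citet{barack}.

\emph{Pseudo-groups} are sets $A=(A_1,\dots,A_K)$ of datapoints, not necessarily disjoint. Their \emph{relative error} is
\[
\rho(A)=\max_g\frac{P\big(\one\{w\in A_g\}\ne\one\{z=g\}\big)}{q_g}.
\]
A group classifier $f$ defines pseudo-groups $A_g=f^{-1}(g)$. If it has error at most $r$ on each group, then $\rho(A)\le r/q$. A class $\F_1$ of group classifiers has dimension at most $d_1$ if each family $\mathcal A_g=\{f^{-1}(g):f\in\F_1\}$ has VC dimension at most $d_1$. It has \emph{misspecification} at most $\eta\in[0,1]$ if one of its members has relative error at most $\eta$. The realizable case is $\eta=0$.\footnote{This covers the assumption of \citet{barack} that a Lipschitz parametric class contains a group classifier of zero loss. A $1/(5\beta)$-net of the parameter ball then contains a classifier that almost surely gives the true group probability above $1/2$. The net has dimension $O(d\log(2+\beta R))$.}

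\subsection{Related Work}
\paragraph{Robustness with incomplete group information.}
The closest work is \citet{barack}. Other methods for partially annotated groups include those of \citet{nam}, \citet{lokhande} and \citet{jung}. \citet{wang} bound the effect of noisy groups through total variation distance, and \citet{diana} construct group proxies suited to downstream fair training. \citet{awasthi} and \citet{wegel} study a complementary problem in which groups are observed and class labels are scarce. We know of no earlier matching bounds for the problem considered here.

\paragraph{Correcting pseudolabels.}
Estimating the bias of imputed values from a labeled sample is a classical idea \citep{robins}. It underlies prediction-powered inference \citep{ppi} and doubly robust self-training \citep{zhu}. The latter work bounds the gradient of the corrected loss at the optimum, for a given teacher. We use the same correction, with weights estimated as in \citet{lipton}. Our analysis is uniform over models and groups, and identifies when the correction should be used. Theorem~\ref{thm:lower} treats the group classifier as a black box, in the spirit of \citet{bkw}. Theorem~\ref{thm:main} applies to learners with full knowledge of $\F_1$.

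\paragraph{Learning the groups.}
Our first stage uses existing methods. One is the learner of \citet{asilis}, which builds on \citet{hanneke}. The other is a noise-tolerant version of the smallest consistent set rule for positive and unlabeled data \citep{liu}. \citet{mansouri} prove nearly matching lower bounds on the number of positive examples in that model. Lower bounds for classifying the groups do not imply ours: as our upper bound shows, the excess worst-group risk can be far smaller than the group classification error.

\paragraph{Lower bound techniques.}
We combine Assouad's method with soft covering \citep{wyner,han}. Random set systems of small VC dimension appear in the $\varepsilon$-net lower bound of \citet{kpw}. That deterministic labels can be as hard as noisy ones in agnostic learning was shown by \citet{urner}.

\section{Method}\label{sec:method}
Algorithm~\ref{alg} has two stages, like \textsc{Barack}, but uses group labels in both. Fix $\delta\in(0,1)$ and put
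\[
L=\log(12K/\delta),\qquad V=d_1+L,\qquad D=d_2+L.
\]
Within each stage, $m,n,k,\kappa$ refer to the data given to that stage. We write $\E_m$ and $\E_n$ for averages over its group-labeled and group-unlabeled points, and $m_g$ for its number of points labeled $g$. The universal constants $C_0,C_1,C_3$ are fixed in the proofs.

\begin{algorithm}[h]
\caption{Corrected GDRO}\label{alg}
\begin{algorithmic}[1]
\State Split each of $\D_1$ and $\D_2$ in half.
\State Learn pseudo-groups $A_1,\dots,A_K$ from the first halves.
\State Compute the risk estimates $\hat R_g$ in \eqref{eq:est} from the second halves.
\State Return $\hat\theta\in\arg\min_\theta\max_g\hat R_g(\theta)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Stage 1: Learning pseudo-groups.}
This stage is given $\eta$, the design and the group proportions. Define
\begin{equation}\label{eq:rho}
\rho^*_d=\min\Big\{1,\ \frac d\kappa,\ \frac dk\log\Big(e+\frac kd\Big)\Big\},\qquad
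\lambda(t)=\frac Vt\log\Big(e+\frac tV\Big).
\end{equation}
If $\rho_V^*\ge1/8$, return empty sets. Otherwise use one of two rules.
\begin{enumerate}
\item[(i)] If $V/\kappa\le\lambda(k)$, keep each labeled point $(w,z)$ independently with probability $(q_z/\pi_z)/\max_h(q_h/\pi_h)$. For each $g$, obtain $A_g$ by running the learner of Lemma~\ref{lem:known}(c) on the kept points, with class $\mathcal A_g$ and labels $\one\{z=g\}$.
\item[(ii)] Otherwise, consider the sets in $\mathcal A_g$ that miss at most a fraction $2\eta+C_3\lambda(m_g)$ of the points labeled $g$. Let $A_g$ be one that contains the fewest group-unlabeled points. Take $A_g=\emptyset$ if there is none or if $m_g=0$.
\end{enumerate}
In the proportional design, rule (ii) is never used and rule (i) keeps every point.

\paragraph{Stage 2: Estimating the group risks.}
This stage needs only the data, the pseudo-groups, $d_2$ and $\delta$. It combines three estimates of $R_g(\theta)$. Let $a_g=\E_n\one_{A_g}$. The \emph{plug-in} estimate is $R_g^{\rm plug}(\theta)=\E_n[\one_{A_g}\ell_\theta]/a_g$. The \emph{subset} estimate $R_g^{\rm sub}(\theta)$ is the average loss on the $m_g$ points labeled $g$.

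For the third estimate, solve the linear system
\begin{equation}\label{eq:weights}
\sum_h\hat\omega_h\,\E_m[\one\{z=h\}\one_{A_g}]=a_g\qquad(g\in[K]).
\end{equation}
With the residual $\xi_g(w,z)=\one\{z=g\}-\one\{w\in A_g\}$, define
\[
\hat S_g(f)=\E_n[\one_{A_g}f]+\E_m[\hat\omega_z\,\xi_g f].
\]
The \emph{corrected} estimate $R_g^{\rm cor}(\theta)$ is $\hat S_g(\ell_\theta)/\hat S_g(1)$, truncated to $[0,1]$.

Let $\clip(u;v,s)$ be the point of $[v-s,v+s]$ nearest to $u$. With $\hat\kappa=(\min_ga_g)(\min_hm_h/a_h)$, set
\begin{equation}\label{eq:est}
\tilde R_g=\clip\big(R_g^{\rm plug};\,R_g^{\rm cor},\,C_1L/\hat\kappa\big),\qquad
\hat R_g=\clip\big(\tilde R_g;\,R_g^{\rm sub},\,C_0\sqrt{D/m_g}\big).
\end{equation}
An estimate left undefined by a singular system or a zero denominator is set to $1/2$. An undefined radius is set to $\infty$. The first clip ignores corrections small enough to be caused by a few labeled points. The second protects against poor pseudo-groups.

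\section{Analysis}\label{sec:analysis}
We first take the pseudo-groups as given, and then account for learning them. All proofs are in Appendix~\ref{app}. Throughout, $C$ and $c$ denote positive universal constants, and
\[
\Psi_d(\rho)=\min\Big\{\rho,\ \sqrt{\frac{\rho d}{\kappa}},\ \sqrt{\frac dk}\Big\},
\]
with $\Psi_d(\rho)=\rho$ if $m=0$. The three terms correspond to the plug-in, corrected and subset estimates.

\begin{theorem}\label{thm:upper}
Let $A$ be any pseudo-groups independent of $\D_1$ and $\D_2$, and let $\rho=\min\{1,\rho(A)\}$. Run Stage 2 on $\D_1$ and $\D_2$, and let $\hat\theta$ minimize $\max_g\hat R_g$. For every design, with probability at least $1-\delta/2$,
\[
\Ex(\hat\theta)\le C\Big(\Psi_D(\rho)+\sqrt{\frac D{qn}}\Big).
\]
In particular, for the proportional design and a group classifier with error at most $r$ on each group,
\[
\Ex(\hat\theta)\le C\Big(\min\Big\{\frac rq,\ \frac1q\sqrt{\frac{rD}m},\ \sqrt{\frac D{qm}}\Big\}+\sqrt{\frac D{qn}}\Big).
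\]
\end{theorem}

With no held-out labels, this is the bound in Theorem 1 of \citet{barack}. It becomes smaller once $rm\gg D$, that is, once the held-out set reveals many more than $D$ mistakes. It also remains informative when $r\ge q$.

For the lower bounds, call a design \emph{regular} if the groups can be numbered so that group 1 minimizes both $q_g$ and $\pi_g$, and group 2 minimizes $\pi_g/q_g$. For any group proportions, the proportional design, the balanced design and all mixtures of the two are regular. In both lower bounds the learner may be randomized and may know the proportions, the design and the classes.

\begin{theorem}\label{thm:lower}
Fix group proportions, a regular design, an integer $d_2\ge1$, a level $\rho\in[0,1]$, and $m\ge0$, $n\ge1$ with $k\le qn$. There are a class $\F_2$ of binary classifiers, of complexity at most $d_2$ under the zero-one loss, and a group classifier with pseudo-groups $A$, such that the following holds. For every learner there is a population with these proportions and $\rho(A)\le\rho$ on which, with probability at least $1/4$,
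\[
\Ex(\hat\theta)\ge c\min\Big\{1,\ \Psi_{d_2}(\rho)+\sqrt{\frac{d_2}{qn}}\Big\}.
\]
\end{theorem}

For $K=2$ and $\rho=\min\{1,r/q\}$, the group classifier in the proof has error at most $r$ on each group. Taking $m=0$ shows that no method using only the pseudolabels can improve the term $r/q$. The improvement in Theorem~\ref{thm:upper} therefore requires using true labels in the second stage.

Theorem~\ref{thm:lower} leaves open whether a learner could do better by exploiting the structure of $\F_1$, perhaps without training a group classifier at all. The next theorem shows that in the worst case it cannot.

\begin{theorem}\label{thm:main}
Let $\rho_d^*$ be as in \eqref{eq:rho}, and let $m,n\ge2$.
\begin{enumerate}
\item[(a)] Let $\F_1$ have dimension at most $d_1$ and misspecification at most $\eta$, and let $\F_2$ have complexity at most $d_2$. Suppose that the design is proportional or that $qn\ge k\log(e/q)$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
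\[
\Ex(\hat\theta)\le C\Big(\Psi_{d_2+L}\big(\eta+\rho^*_{d_1+L}\big)+\sqrt{\frac{d_2+L}{qn}}\Big).
\]
\item[(b)] Fix group proportions, a regular design with $k\le qn$, integers $d_1\ge5$ and $d_2\ge1$, and $\eta\in[0,1]$. There are a class $\F_1$ of dimension at most $d_1$ and a class $\F_2$ of complexity at most $d_2$ such that the following holds. For every learner there is a population with these proportions and misspecification at most $\eta$ on which, with probability at least $1/4$,
\[
\Ex(\hat\theta)\ge c\min\Big\{1,\ \Psi_{d_2}\big(\eta+\rho^*_{d_1}\big)+\sqrt{\frac{d_2}{qn}}\Big\}.
\]
\end{enumerate}
\end{theorem}

For constant $\delta$ and $d_1,d_2\ge\max\{5,\log K\}$, the two bounds agree up to a universal constant. The following corollaries are stated in this regime. They follow by substituting the values of $k$ and $\kappa$, and all rates are understood to be truncated at 1.

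\begin{corollary}\label{cor:prop}
For realizable groups, the proportional design and $m\le n$, the minimax excess worst-group risk is of order
\[
\sqrt{\frac{d_2}{qn}}+\min\Big\{\frac{d_1}{qm},\ \frac{\sqrt{d_1d_2}}{qm},\ \sqrt{\frac{d_2}{qm}}\Big\}.
\]
\end{corollary}

For fixed dimensions this is $O(1/\sqrt{qn}+1/(qm))$. It improves both end-to-end rates of \citet{barack} and needs no semi-supervised assumption.

A more demanding comparison is with the best bound obtainable from standard results. Imputation with an optimal PAC learner gives $d_1/(qm)$, and GDRO on the labeled points gives $\sqrt{d_2/(qm)}$. The middle term beats both whenever $d_2\ll d_1\ll qm$. For example, if $d_2$ is constant and $d_1=\sqrt{qm}$, both standard bounds are $(qm)^{-1/2}$, while the optimal cost is $(qm)^{-3/4}$. When $d_2\le d_1\le qn$, the corollary also shows that order $\sqrt{d_1n/q}$ group labels are necessary and sufficient to match the fully labeled rate.

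\begin{corollary}\label{cor:bal}
For realizable groups and the balanced design with $qn\ge k\log(e/q)$, the minimax excess worst-group risk is at most of order
\[
\sqrt{\frac{d_2}{qn}}+\min\Big\{\frac{d_1}k\log\Big(e+\frac k{d_1}\Big),\ \sqrt{\frac{d_2}k}\Big\}.
\]
This order is exact, including the logarithm, whenever $qk\le\max_gq_g$.
\end{corollary}

Inserting the standard per-group error $r=\tilde O(d_1/k)$ into the bound $r/q$ would give $\tilde O(d_1/(qk))$. Corollary~\ref{cor:bal} removes the factor $1/q$. The reason is that false positives enlarge a pseudo-group, and its size can be measured without group labels.

\section{Conclusion}
We determined the minimax excess worst-group risk under partial group supervision, for proportional, balanced and intermediate designs. The optimal procedure spends some group labels on learning the groups and the rest on correcting the resulting risk estimates. The results are statistical. The corrected objective need not be convex, and we have not studied its optimization or its empirical performance. The lower bounds concern worst-case classes and learners that output a member of $\F_2$. Particular classes or strongly convex losses may admit faster rates.

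\appendix
\section{Theoretical Proofs}\label{app}
\subsection{Notation}
We write $a\lesssim b$ for $a\le Cb$ with $C$ universal. Expectations under the population and under the law of one point of $\D_1$ are written $\E$ and $\E^\pi$. With $\omega_g=q_g/\pi_g$, we have
\begin{equation}\label{eq:omega}
\E^\pi[\omega_z\varphi(w,z)]=\E[\varphi(w,z)],\qquad \max_g\omega_g=qm/\kappa.
\end{equation}
The function $\Psi_d$ is nondecreasing, and $\Psi_d(t\rho)\le t\Psi_d(\rho)$ for $t\ge1$. We make the usual measurability assumptions and assume that empirical minima are attained. An approximate minimizer adds only its optimization error.

\subsection{Helper Results}
We use three published results. Part (a) is Talagrand's inequality \citep{bousquet}. Part (b) follows from the relative deviation bounds in \citet[Theorem 5.1]{bbl} and Sauer's lemma. Part (c) follows from \citet[Theorem 1.1]{asilis}.

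\begin{lemma}\label{lem:known}
Consider $t$ IID draws from a law $Q$, with empirical law $Q_t$. Each of the following holds with probability at least $1-e^{-L}$.
\begin{enumerate}
\item[(a)] For a class of functions with $|f|\le b$ and variance at most $v$, the supremum $Z=\sup_f|Q_tf-Qf|$ satisfies $Z\lesssim\E Z+\sqrt{vL/t}+bL/t$.
\item[(b)] For a family of VC dimension at most $d_1$, every member $S$ satisfies $Q(S)\le2Q_t(S)+C_3\lambda(t)$ and $Q_t(S)\le2Q(S)+C_3\lambda(t)$.
\item[(c)] For a class of binary classifiers of VC dimension at most $d_1$, a suitable learner, not depending on $Q$, has error at most $C(e^*+V/t)$. Here $e^*$ is the smallest error in the class.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dev}
Let $\cH$ be a class of $[0,1]$-valued functions of $w$ satisfying \eqref{eq:rad} with $d$ in place of $d_2$. Let $\varphi(w,z)$ be fixed, with $|\varphi|\le b$ and $Q|\varphi|\le\mu$. With probability at least $1-e^{-L}$,
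\[
\sup_{f\in\cH}|(Q_t-Q)(\varphi f)|\lesssim\sqrt{\frac{b\mu(d+L)}t}+\frac{bL}t.
\]
\end{lemma}
\begin{proof}
Condition on the sample, and absorb the signs of the values $\varphi_i$ into the random signs $\epsilon_i$. Write $|\varphi_i|=\int_0^b\one\{|\varphi_i|>u\}\,du$. Applying \eqref{eq:rad} for each $u$, and then Cauchy--Schwarz, gives
\[
\E_\epsilon\sup_f\Big|\sum_i\epsilon_i\varphi_if(w_i)\Big|\le\int_0^b\sqrt{d\cdot\#\{i:|\varphi_i|>u\}}\,du\le\Big(db\sum_i|\varphi_i|\Big)^{1/2}.
\]
By symmetrization and Jensen's inequality, the supremum in the lemma has mean at most $2\sqrt{db\mu/t}$. Apply Lemma~\ref{lem:known}(a) with $v=b\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Put $\varepsilon=\sqrt{D/(qn)}$ and $\psi=\min\{\rho,\sqrt{\rho D/\kappa}\}$, with $\psi=\rho$ if $m=0$. Since $\Ex(\hat\theta)\le2\sup_{g,\theta}|\hat R_g(\theta)-R_g(\theta)|$, it suffices to bound this supremum. All estimates lie in $[0,1]$, and all bounds below are uniform in $\theta$. We use at most six events per group, labeled (E1)--(E6). Each fails with probability at most $e^{-L}$, for a total of at most $\delta/2$.

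\paragraph{Step 1: The subset estimate.}
Bernstein's inequality and Lemma~\ref{lem:dev}, the latter applied conditionally on the group labels with $\varphi=1$, give
\begin{align}
|m_g-m\pi_g|&\lesssim\sqrt{m\pi_gL}+L,\tag{E1}\\
|R_g^{\rm sub}-R_g|&\le C_0\sqrt{D/m_g}.\tag{E2}
\end{align}
This fixes $C_0\ge1$; note that (E2) is trivial if $m_g<D$. By (E2), the interval in the second clip contains $R_g$. By (E1), either $k\lesssim L$ or every $m_g$ is at least $k/2$. In both cases,
\begin{equation}\label{eq:sub}
|\hat R_g-R_g|\le|\tilde R_g-R_g|\qquad\text{and}\qquad|\hat R_g-R_g|\lesssim\min\{1,\sqrt{D/k}\}.
\end{equation}
Let $c_0$ be a sufficiently small universal constant. If $\varepsilon>c_0$, the theorem is trivial. If $\rho>c_0$, then $\kappa\le k$ gives $\Psi_D(\rho)\ge c_0\min\{1,\sqrt{D/k}\}$, and \eqref{eq:sub} proves the theorem. So assume $\varepsilon,\rho\le c_0$. By \eqref{eq:sub}, it remains to show that $|\tilde R_g-R_g|\lesssim\psi+\varepsilon$.

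\paragraph{Step 2: The plug-in estimate.}
Let $\cH$ consist of the losses $\ell_\theta$ and the constant 1. It satisfies \eqref{eq:rad} with $4d_2$. Since $P(A_g)\le2q_g$, Lemma~\ref{lem:dev} with $\varphi=\one_{A_g}/q_g$ gives
\begin{equation}
\sup_{f\in\cH}|(\E_n-\E)[\one_{A_g}f]|/q_g\lesssim\varepsilon.\tag{E3}
\end{equation}
Also $|\E[\one_{A_g}f]/q_g-\E_{P_g}f|\le\rho$ for $f\in\cH$. Taking $f=1$ shows that $a_g/q_g\in[1/2,2]$. We use the elementary implication
\begin{equation}\label{eq:ratio}
R\in[0,1],\quad|u-R|\le t,\quad|v-1|\le t\le\tfrac12\quad\Longrightarrow\quad|u/v-R|\le4t.
\end{equation}
It yields $|R_g^{\rm plug}-R_g|\lesssim\rho+\varepsilon$.

Suppose first that $\kappa<L/c_0$. For $h$ minimizing $\pi_h/q_h$, (E1) gives $\hat\kappa\le4qm_h/q_h\lesssim\kappa+L\lesssim L$. For $C_1$ large enough, the radius of the first clip is then at least 1, so $\tilde R_g=R_g^{\rm plug}$. Moreover $\psi=\rho$, since $D/\kappa>c_0\ge\rho$. This settles the case. From now on assume $L/\kappa\le c_0$.

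\paragraph{Step 3: The weights.}
Let $\varphi_g=\omega_z\xi_g/q_g$. By \eqref{eq:omega}, $|\varphi_g|\le m/\kappa$ and $\E^\pi|\varphi_g|\le\rho$. Apply Lemma~\ref{lem:dev} to $\varphi_g$ with the class $\cH$. Apply it also to $|\varphi_g|$ and to $\omega_z\one_{A_g}/q_g$ with the class $\{1\}$. We obtain
\begin{align}
\sup_{f\in\cH}|(\E_m-\E^\pi)[\varphi_gf]|&\lesssim\sqrt{\rho D/\kappa}+L/\kappa,\tag{E4}\\
\E_m|\varphi_g|&\lesssim\rho+L/\kappa,\tag{E5}\\
|\E_m[\omega_z\one_{A_g}]-P(A_g)|/q_g&\lesssim\sqrt{L/\kappa}.\tag{E6}
\end{align}
Define the matrix $\Gamma_{gh}=\omega_h\E_m[\one\{z=h\}\one_{A_g}]/q_g$. Its diagonal entry in row $g$ is $m_g/(m\pi_g)$ minus the contribution of the false negatives to $\E_m|\varphi_g|$. The other entries of that row sum to the contribution of the false positives. Hence, by (E1) and (E5), for small $c_0$,
\[
\sum_h|\Gamma_{gh}-\one\{g=h\}|\le\Big|\frac{m_g}{m\pi_g}-1\Big|+\E_m|\varphi_g|\le\frac12.
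\]
So $\Gamma$ is invertible with $\|\Gamma^{-1}\|_{\infty\to\infty}\le2$, and \eqref{eq:weights} has a unique solution. The relative errors $u_h=\hat\omega_h/\omega_h-1$ satisfy $(\Gamma u)_g=(a_g-\E_m[\omega_z\one_{A_g}])/q_g$. By (E3) and (E6),
\[
\|u\|_\infty\lesssim\varepsilon+\sqrt{L/\kappa}.
\]

\paragraph{Step 4: The corrected estimate.}
By \eqref{eq:omega}, $\E_{P_g}f=\E[\one_{A_g}f]/q_g+\E^\pi[\varphi_gf]$. Thus, for $f\in\cH$,
\[
\frac{\hat S_g(f)}{q_g}-\E_{P_g}f=\frac{(\E_n-\E)[\one_{A_g}f]}{q_g}+(\E_m-\E^\pi)[\varphi_gf]+\E_m[u_z\varphi_gf].
\]
The first term is $O(\varepsilon)$. The second is bounded both by (E4) and by $\E_m|\varphi_g|+\rho$, so it is $O(\psi+L/\kappa)$. The third is at most
\[
\|u\|_\infty\E_m|\varphi_g|\lesssim(\varepsilon+\sqrt{L/\kappa})(\rho+L/\kappa)\lesssim\varepsilon+\psi+L/\kappa
\]
in absolute value, because $\rho\sqrt{L/\kappa}\le\psi$. For small $c_0$ the total is at most $1/2$. Then \eqref{eq:ratio} gives a universal $C_2$ with
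\begin{equation}\label{eq:cor}
|R_g^{\rm cor}-R_g|\le C_2(\psi+\varepsilon+L/\kappa).
\end{equation}

\paragraph{Step 5: Removing the term $L/\kappa$.}
All the ratios $a_g/q_g$ and $m_g/(m\pi_g)$ lie in $[1/2,2]$, so $\kappa/8\le\hat\kappa\le8\kappa$. Take $C_1\ge8C_2$. The radius $s=C_1L/\hat\kappa$ then satisfies $C_2L/\kappa\le s\le8C_1L/\kappa$. By \eqref{eq:cor}, $R_g$ is within $C_2(\psi+\varepsilon)$ of the interval $[R_g^{\rm cor}-s,R_g^{\rm cor}+s]$. Projection onto this interval is 1-Lipschitz and has range of length $2s$. Therefore
\[
|\tilde R_g-R_g|\le\min\{|R_g^{\rm plug}-R_g|,\,2s\}+C_2(\psi+\varepsilon)\lesssim\min\{\rho,L/\kappa\}+\psi+\varepsilon.
\]
Since $\min\{\rho,L/\kappa\}\le\psi$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We construct one instance for each term of the bound. The instance for the larger term proves the theorem.

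\paragraph{The target class.}
For integers $d,N\ge1$, let $B$ be the set of points $w=((j,i),y)$ with $j\in[d]$, $i\in[N]$ and $y\in\{\pm1\}$. The $N$ points with given $(j,y)$ form a \emph{cell}. Add points $w_g=(x_g,+1)$ for $g=2,\dots,K$. For $\sigma\in\{\pm1\}^d$, the classifier $h_\sigma$ predicts $\sigma_j$ at $(j,i)$ and $+1$ at each $x_g$.

This class has complexity at most $d$. Indeed, let $Z_{j,y}$ be the sum of the random signs attached to sample points in cell $(j,y)$, and let $t_j$ be the number of sample points with index $j$. The left side of \eqref{eq:rad} is at most
\[
\sum_j\E\big(Z_{j,+1}^2+Z_{j,-1}^2\big)^{1/2}\le\sum_j\sqrt{t_j}\le\sqrt{dt}.
\]
The pseudo-groups are $A_1=B$ and $A_g=\{w_g\}$ for $g\ge2$.

\paragraph{The testing argument.}
Suppose that populations are indexed by $\tau\in\{\pm1\}^d$. Suppose also that the laws of the data have Kullback--Leibler divergence at most $0.016$ whenever their indices differ in one coordinate. By Pinsker's inequality, their total variation distance is below $0.1$. For uniform $\tau$, any estimate $\hat\sigma$ therefore errs on each coordinate with probability at least $0.45$. Since the Hamming distance is at most $d$,
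\begin{equation}\label{eq:assouad}
\Pr\big(\Ham(\hat\sigma,\tau)\ge d/10\big)\ge\frac{0.45-0.1}{0.9}>0.38.
\end{equation}

\paragraph{The term $\Psi$.}
For $0<p\le1/8$, define $\gamma$ by
\begin{equation}\label{eq:gamma}
\frac1\gamma=\Big\lceil\max\Big\{2,\ 25\sqrt{\frac{p^2k+p\kappa}d}\Big\}\Big\rceil,\qquad\text{so that}\quad p\gamma\gtrsim\Psi_d(p).
\end{equation}
In the population $P^\tau$, every point of $B$ has mass $q/((1-p)|B|)$. A point $w$ in cell $(j,y)$ belongs to group 2 with probability
\[
p_w=p(1-\gamma\tau_jy)\in[p/2,\,3p/2],
\]
and otherwise to group 1. Group 1 then has mass exactly $q$. Group 2 has mass $qp/(1-p)<q_2$ in $B$, and we put its remaining mass at $w_2$. Each group $g\ge3$ has mass $q_g$ at $w_g$. The law of $w$ does not depend on $\tau$, and $\rho(A)=p/(1-p)$.

Direct calculation gives
\[
R_1(\sigma)=\frac12-\frac{p\gamma}{2(1-p)}\cdot\frac{\langle\sigma,\tau\rangle}d\ge\frac{13}{28},\qquad R_2(\sigma)\le\frac p{1-p}\le\frac17,
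\]
and $R_g=0$ for $g\ge3$. Group 1 is always the worst, so
\begin{equation}\label{eq:excess}
\Ex(\sigma)\ge p\gamma\,\Ham(\sigma,\tau)/d.
\end{equation}
By regularity, $k=m\pi_1$ and $\kappa=qm\pi_2/q_2$. For $w\in B$, the expected numbers of copies of $(w,1)$ and $(w,2)$ in $\D_1$ are therefore
\begin{equation}\label{eq:counts}
\frac{k(1-p_w)}{(1-p)|B|}\qquad\text{and}\qquad\frac{\kappa p_w}{(1-p)|B|}.
\end{equation}
Flipping one coordinate of $\tau$ changes $p_w$ by $2p\gamma$ at $|B|/d$ points. Bound the divergence of each labeled point by its $\chi^2$ divergence. Since the law of $\D_2$ does not change, the total divergence is at most
\[
\frac{4p^2\gamma^2}{(1-p)d}\Big(\frac k{1-3p/2}+\frac{2\kappa}p\Big)\le\frac{10\gamma^2(p^2k+p\kappa)}d\le0.016.
\]
So \eqref{eq:assouad} holds. For $\rho>0$, take $d=d_2$ and $p=\rho/8$. By \eqref{eq:gamma} and \eqref{eq:excess}, for some $\tau$ the excess risk is at least $c\Psi_{d_2}(\rho)$ with probability above $0.38$. For $\rho=0$ this term vanishes.

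\paragraph{The term $\sqrt{d_2/(qn)}$.}
Take $d=d_2$ and $N=1$, and put each group $g\ge2$ entirely at $w_g$. Let $P_1$ give cell $(j,y)$ probability $(1+\gamma'\tau_jy)/(2d)$, where $\gamma'=\min\{1/2,\frac1{32}\sqrt{d/(qn)}\}$. Then $\rho(A)=0$ and $\Ex(\sigma)=\gamma'\Ham(\sigma,\tau)/d$. Neighboring choices of $P_1$ have $\chi^2$ divergence at most $8\gamma'^2/d$. Since $k\le qn$, the laws of the data have divergence at most $8(k+qn)\gamma'^2/d\le0.016$. Now apply \eqref{eq:assouad}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Halving the datasets affects only constants. We show that Stage 1 gives $\rho(A)\lesssim\eta+\rho_V^*$ with probability at least $1-\delta/2$. The result then follows from Theorem~\ref{thm:upper}, applied conditionally on the first halves.

Empty sets have relative error 1, which settles the case $\rho_V^*\ge1/8$. Otherwise, let $A_g^*\in\mathcal A_g$ be the pseudo-groups of a member of $\F_1$ with relative error at most $\eta$.

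\paragraph{Rule (i).}
Here $\rho_V^*=V/\kappa$ and $\kappa>8L$. Given their number, the kept points are IID from $P$. By \eqref{eq:omega}, this number is binomial with mean $\kappa/q$, so it is at least $\kappa/(2q)$ except with probability $e^{-L}$. Lemma~\ref{lem:known}(c) gives $\E|\xi_g|\lesssim\eta q_g+qV/\kappa$ for every $g$. Divide by $q_g$. The failure probability is at most $(K+1)e^{-L}$.

\paragraph{Rule (ii).}
Here $\rho_V^*=\lambda(k)$ and $k>8L$. The design is not proportional, so $qn\ge k\log(e/q)$. Fix $g$. Except with probability $e^{-L}$, we have $m_g\ge k/2$, and hence $\lambda(m_g)\le2\lambda(k)$ because $\lambda$ is decreasing.

Apply Lemma~\ref{lem:known}(b) to the points labeled $g$ and the complements of the sets in $\mathcal A_g$. Since $P_g((A_g^*)^c)\le\eta$, the set $A_g^*$ is feasible in rule (ii). The selected set satisfies $P_g(A_g^c)\lesssim\eta+\lambda(k)$. Consequently
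\[
P(A_g^*\setminus A_g)\le P(w\in A_g^*,\,z\ne g)+q_gP_g(A_g^c)\lesssim q_g(\eta+\lambda(k)).
\]
By the choice of $A_g$, the set $A_g\setminus A_g^*$ contains no more group-unlabeled points than $A_g^*\setminus A_g$. The families $\{S\setminus A_g^*:S\in\mathcal A_g\}$ and $\{A_g^*\setminus S:S\in\mathcal A_g\}$ have VC dimension at most $d_1$. Applying Lemma~\ref{lem:known}(b) to both gives
\[
P(A_g\setminus A_g^*)\le4P(A_g^*\setminus A_g)+3C_3\lambda(n).
\]
Thus $\rho(A)\lesssim\eta+\lambda(k)+\lambda(n)/q$, except with probability $4Ke^{-L}\le\delta/2$. Finally, with $s=\log(e/q)\ge1$,
\[
\frac{\lambda(n)}q\le\frac{\lambda(ks/q)}q\le\frac V{ks}\Big(\log\Big(e+\frac kV\Big)+\log\frac sq\Big)\le3\lambda(k).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}
Write $\rho^*=\rho^*_{d_1}$. Theorem~\ref{thm:lower}, with a single classifier as $\F_1$, gives the terms $\Psi_{d_2}(\eta)$ and $\sqrt{d_2/(qn)}$. Since $\Psi_{d_2}(\eta+\rho^*)\le2\max\{\Psi_{d_2}(\eta),\Psi_{d_2}(\rho^*)\}$, it remains to prove the bound $c\Psi_{d_2}(\rho^*)$ for realizable groups.

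We replace each noisy population $P^\tau$ of Appendix~\ref{app:lower} by a random list of populations with deterministic groups. The list will be long enough that the data from a random member look like data from $P^\tau$. It will be short enough that all the lists together have VC dimension at most $d_1$.

\paragraph{Step 1: Parameters.}
Let $c_1\le1/8000$ be a sufficiently small universal constant. Put $p=1/\lceil1/(c_1\rho^*)\rceil$, so that $c_1\rho^*/2\le p\le c_1\rho^*$. We claim that
\begin{equation}\label{eq:budget}
p\kappa\le c_1d_1,\qquad p^2k\le d_1,\qquad pk\le3c_1d_1\log(1/p).
\end{equation}
The first inequality follows from $\rho^*\le d_1/\kappa$. For the others, let $t=k/d_1$, so that $p\le c_1\log(e+t)/t$. If $t>p^{-2}\ge64$, then $\log(e+t)\le\sqrt t$, which gives the contradiction $p\le c_1/\sqrt t<p$. So $t\le p^{-2}$, and then $pt\le c_1\log(e+p^{-2})\le3c_1\log(1/p)$.

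Let $d=\min\{d_1,d_2\}$, and define $\gamma$ by \eqref{eq:gamma}. By \eqref{eq:budget}, $1/\gamma\le40\sqrt{d_1/d}$. We have
\begin{equation}\label{eq:sep}
p\gamma\gtrsim\Psi_{d_2}(\rho^*).
\end{equation}
If $d=d_2$, this follows from \eqref{eq:gamma}. If $d=d_1$, it follows from $p\gamma\ge p/40\gtrsim\rho^*$.

Set $b=1/(p\gamma)$, which is an integer, and let $J=\lceil100k^2\rceil$ and $N=Jb$. Use the space, the target class and the populations $P^\tau$ of Appendix~\ref{app:lower} with these values of $d,N,p,\gamma$. By \eqref{eq:budget},
\begin{equation}\label{eq:size}
|B|=2dJb\le10^4d_1^4p^{-5}.
\end{equation}

\paragraph{Step 2: Deterministic groups.}
Divide each cell into $J$ \emph{bins} of $b$ points. Define a law $\nu_\tau$ on subsets $U\subseteq B$ as follows. Independently in each bin of cell $(j,y)$, choose a uniformly random subset of size $1/\gamma-\tau_jy=bp_w$, and let $U$ be the union of these subsets. Each $w$ lies in $U$ with probability $p_w$. Since sampling within a bin is without replacement,
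\begin{equation}\label{eq:incl}
\nu_\tau(I\subseteq U)\le(2p)^{|I|}\qquad\text{for all }I\subseteq B.
\end{equation}
Let the group classifier $f_U$ assign group 1 to $B\setminus U$, group 2 to $U$, and group $g$ to $w_g$. Let $P^{\tau,U}$ have the same law of $w$ as $P^\tau$, with $z=f_U(w)$. Each group has the same mass in each cell under $P^{\tau,U}$ as under $P^\tau$. The two populations therefore have the same group proportions and the same risks $R_g(\sigma)$. In particular, \eqref{eq:excess} holds for $P^{\tau,U}$.

Let $T=p^{-d_1/8}$ and $M=\lceil10^4T\rceil$. Draw $U_{\tau,1},\dots,U_{\tau,M}$ from $\nu_\tau$ for each $\tau$, all independently. We call this collection the \emph{code}, and let $\F_1$ consist of the corresponding $2^dM$ classifiers.

\paragraph{Step 3: The code imitates the noise.}
Let $Q_\tau$ and $Q_{\tau,U}$ be the laws of $\D_1$ under $P^\tau$ and $P^{\tau,U}$, and put $\bar Q_\tau=\frac1M\sum_{i}Q_{\tau,U_{\tau,i}}$. Call a labeled sample \emph{good} if
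\begin{itemize}
\item no two of its points fall in the same bin,
\item at most $100k$ of its points have label 1, and
\item at most $200p\kappa$ of its points lie in $B$ and have label 2.
\end{itemize}
Under $Q_\tau$, by \eqref{eq:counts} and $\kappa\le k$, each bin receives at most $k/(dJ)$ points in expectation. So the first condition fails with probability at most $\frac12\cdot2dJ\cdot(k/(dJ))^2\le0.01$. The other two counts have means $k$ and $p\kappa/(1-p)$, so by Markov's inequality each of those conditions fails with probability at most $0.01$.

Fix a good sample $S$ in the support of $Q_\tau$. Its likelihood ratio is
\[
\Lambda_U(S)=\frac{Q_{\tau,U}(S)}{Q_\tau(S)}=\prod_{(w,1)\in S}\frac{\one\{w\notin U\}}{1-p_w}\prod_{(w,2)\in S,\ w\in B}\frac{\one\{w\in U\}}{p_w}.
\]
The factors involve distinct bins. Under $U\sim\nu_\tau$ they are therefore independent, and each has mean 1. Thus $\E_U\Lambda_U(S)=1$. Also $1/(1-p_w)\le e^{2p}$ and $1/p_w\le p^{-2}$, so by \eqref{eq:budget},
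\[
\Lambda_U(S)\le\exp\big(200pk+400p\kappa\log(1/p)\big)\le p^{-1000c_1d_1}\le T.
\]
Hence $\Lambda_U(S)$ has variance at most $T$. Over the draw of the code, $\bar Q_\tau(S)/Q_\tau(S)$ then has mean 1 and variance at most $T/M\le10^{-4}$. Splitting according to whether $S$ is good,
\[
\E_{\rm code}\TV(Q_\tau,\bar Q_\tau)=\E_{S\sim Q_\tau}\E_{\rm code}\Big(1-\frac{\bar Q_\tau(S)}{Q_\tau(S)}\Big)_+\le0.03+0.01.
\]
By Markov's inequality, with probability at least $1/2$ the code satisfies
\begin{equation}\label{eq:tv}
2^{-d}\sum_\tau\TV(Q_\tau,\bar Q_\tau)\le0.08.
\end{equation}

\paragraph{Step 4: The code has small VC dimension.}
Let $v=d_1+1$. Since $d\le d_1$ and $p\le c_1$, for small $c_1$ we have
\[
2^dM\le2\cdot10^4\cdot2^{d_1}p^{-d_1/8}\le(2p)^{-v/4}.
\]
Fix a set of $v$ points in $B$, and fix $2^{v-1}$ of its subsets of size at least $v/2$. If the code shatters the set, then these subsets are contained in distinct codewords. Distinct codewords are independent. By \eqref{eq:incl} and a union bound over the choice of codewords, the set is shattered with probability at most
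\[
\big(2^dM(2p)^{v/2}\big)^{2^{v-1}}\le(2p)^{v2^{v-3}}.
\]
So some set of size $v$ is shattered with probability at most $\big(|B|(2p)^{2^{v-3}}\big)^v$. Since $d_1\ge5$, we have $2^{v-3}\ge d_1+3$. By \eqref{eq:size},
\[
|B|(2p)^{2^{v-3}}\le2^5\cdot10^4\,d_1^4(2p)^{d_1-2}\le\frac14
\]
for small $c_1$, uniformly in $d_1\ge5$. All the classifiers $f_U$ agree outside $B$, and complementation preserves VC dimension. Therefore $\F_1$ has dimension at most $d_1$ with probability at least $3/4$.

\paragraph{Step 5: Conclusion.}
By Steps 3 and 4, some code satisfies \eqref{eq:tv} and has dimension at most $d_1$. Fix it, and fix any learner, which may depend on the code. Draw $\tau$ and $i\in[M]$ uniformly, and generate the data from $P^{\tau,U_{\tau,i}}$. This population is realizable in $\F_1$.

The dataset $\D_2$ is independent of $\D_1$ and has the same law in all the populations considered. By \eqref{eq:tv}, the joint law of $(\tau,\D_1,\D_2)$ is thus within $0.08$ in total variation of its law under the noisy populations $P^\tau$. For those, \eqref{eq:assouad} holds. So $\Ham(\hat\sigma,\tau)\ge d/10$ with probability at least $0.30$. For some pair $(\tau,i)$, \eqref{eq:excess} and \eqref{eq:sep} now give
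\[
\Ex(\hat\sigma)\ge p\gamma/10\gtrsim\Psi_{d_2}(\rho^*)
\]
with probability at least $1/4$. \qed

\end{document}
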